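# Jointly Optimal Lane Change Maneuvers for Three Cooperating Automated Vehicles Have at Most Eight Arcs per Vehicle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the longitudinal phase of a lane change in which three automated vehicles with double-integrator dynamics cooperate near an uncontrolled vehicle of constant speed. Earlier analytical solutions fix the maneuver time first and then treat the vehicles separately. We analyze the joint problem: a weighted sum of time and squared accelerations is minimized, with free terminal time and states, under speed limits, acceleration limits and speed-dependent safe distances. We prove that in every optimal maneuver the two target-lane controls are monotone and of fixed sign, the lane-changing vehicle never accelerates after braking, and each control has at most eight arcs of explicit form. For a prescribed terminal time, eight arcs can be necessary. For rational data we obtain an algorithm, polynomial in the input length and $\log(1/\varepsilon)$, that returns a safe maneuver costing at most $\varepsilon$ more than the best one with safety margin $\varepsilon$, whenever the latter exists. An example shows that restricting the lane-changing control to one sign can increase the cost by an unbounded factor.

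## I. Introduction

Communication allows Connected and Automated Vehicles (CAVs) to create a gap for a lane change instead of waiting for one. In the basic situation, a CAV $C$ follows an uncontrolled vehicle $U$ and wants to move between two CAVs in the adjacent lane, vehicle $1$ in front and vehicle $2$ behind. The three CAVs must first reach suitable longitudinal positions. They should do so quickly, with little energy, and at safe distances throughout.

Chen, Cassandras and Tahmasbi-Sarvestani [1] posed this task as a single optimal control problem and then replaced it by a sequence of simpler ones. An auxiliary problem fixes the terminal time, a second fixes the terminal positions, and each vehicle then minimizes its own energy. Their main results concern this last stage. Vehicle $1$ does not brake and vehicle $2$ does not accelerate [1, Theorem 1]. If the safe distance of $C$ is replaced by a constant, the control of $C$ also has one sign [1, Theorems 4–6]. These properties lead to explicit controls, which need not be optimal for the problem first posed.

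The journal version [2] adds the lateral phase and keeps the sequential design. Chavez Armijos et al. [3] account for traffic disruption. They optimize time and energy for $C$ alone, argue that its safety constraint is activated at most once, and plan the other vehicles afterwards. Li et al. [4] optimize two CAVs and the terminal time together, and derive the solution when the path constraints are inactive.

More is known for a single vehicle. The problem with speed and acceleration limits is solved in [5], and Tzortzoglou et al. [6] give all its switching times in closed form. Arcs on which a speed-dependent safety constraint is active behind a *prescribed* leader are derived in [7], [8]. For two jointly optimized robots, Kamm et al. [9] classify the contact patterns of rest-to-rest motions with fixed duration, constant separation and no speed or acceleration limits. To our knowledge, the structure of the joint problem of [1] has not been determined.

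We determine it here for the model of [1], in which $U$ has constant speed and energy is the integral of squared acceleration. We take the energy weights to be positive. Any combination of constraints may be active.

1. The sign properties of vehicles $1$ and $2$ hold for the joint optimum, and both controls are monotone. The control of $C$ changes sign at most once, from acceleration to braking. Each control has at most eight explicit arcs (Theorem 5).
2. For terminal times at which the safety constraints can be met strictly, as [1] requires, each same-lane constraint is active on at most one interval of interior times. For vehicles $1$ and $2$, one more contact instant is possible only if $1$ starts below the minimum speed of $2$ (Theorems 2 and 4).
3. The problem is not convex in the terminal time. Nevertheless, for rational data it can be solved globally, up to $\varepsilon$ in cost and in safety margin, in time polynomial in the input length and $\log(1/\varepsilon)$ (Theorem 6). This is a complexity guarantee, and we do not claim that the algorithm runs in real time.

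Our tools are standard: convex duality [10], multipliers and junction arguments for state constraints [11], and real quantifier elimination [12]. The main new step is to exclude repeated contacts in the presence of saturation and of a leader that is itself being optimized.

Section II states the problem and Section III solves it. Section IV gives exact examples, including comparisons with [1]. Section V concludes.

## II. Problem Formulation

The maneuver takes place on $[0,T]$, where $T\in[0,T_{\max}]$ is free. For $i=1,2,C$, the position, speed and control satisfy

$$\dot x_i=v_i,\qquad \dot v_i=u_i, \tag{1}$$

$$u_{i\min}\le u_i(t)\le u_{i\max},\qquad v_{i\min}\le v_i(t)\le v_{i\max}. \tag{2}$$

Here $u_{i\min}<0<u_{i\max}$ and $0\le v_{i\min}<v_{i\max}$. The initial states are given, with $v_i(0)\in[v_{i\min},v_{i\max}]$. A measurable control satisfying (2) is *admissible*. Vehicle $U$ has position $x_U(t)=x_U(0)+v_Ut$.

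The safe distance of vehicle $i=2,C$ is $d_i(v)=\phi_iv+\delta_i$, with $\phi_i\ge0$ and $\delta_i>0$. The four safety slacks are

$$\begin{aligned}
z_2(t)&=x_1(t)-x_2(t)-d_2(v_2(t)), & g_1&=x_1(T)-x_C(T)-d_C(v_C(T)),\\
z_C(t)&=x_U(t)-x_C(t)-d_C(v_C(t)), & g_2&=x_C(T)-x_2(T)-d_2(v_2(T)).
\end{aligned} \tag{3}$$

A *maneuver* consists of $T$ and three admissible controls. Its *margin* is the smallest of $g_1$, $g_2$, $\min_t z_2$ and $\min_t z_C$. It is *safe* if its margin is nonnegative. Given $w_t\ge0$ and $w_1,w_2,w_C>0$, the *joint problem* is to minimize

$$J=w_tT+\sum_{i=1,2,C}\frac{w_i}{2}\int_0^Tu_i^2\,dt \tag{4}$$

over safe maneuvers. This is problem (3) of [1] with non-strict inequalities.

Let $J^*(\sigma)$ be the infimum of $J$ over maneuvers of margin at least $\sigma$, and let $J^*=J^*(0)$. With the strict inequalities of [1], the infimum is $\lim_{\sigma\downarrow0}J^*(\sigma)$.

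We write $P(T)$ for the joint problem with $T$ fixed. We call $T$ *feasible* if a safe maneuver of duration $T$ exists, and *strictly feasible* if one with positive margin exists.

**Lemma 1.** If $T$ is feasible, $P(T)$ has a unique solution. If $J^*(\sigma)$ is finite, it is attained.

*Proof.* Take a minimizing sequence and extend its controls by zero to $[0,T_{\max}]$. Along a subsequence, the durations converge, the controls converge weakly in $L^2$, and the states converge uniformly. All constraints pass to the limit, and $J$ is lower semicontinuous. For fixed $T$, the constraints are convex and $J$ is strictly convex. ∎

## III. Optimal Control Solution

We first fix $T>0$, and return to its choice in Section III-C.

**Optimality conditions.** The next lemma concerns one vehicle, whose index we omit. Let $\operatorname{sat}$ denote projection onto $[u_{\min},u_{\max}]$. We give a direct proof because the initial speed may equal a speed limit, in which case the usual interior-point condition fails.

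**Lemma 2.** Let $f$ be right-continuous and of bounded variation on $[0,T)$. An admissible $u$ minimizes
$$F(u)=\int_0^T\Big(\frac w2u^2-fu\Big)dt$$
over admissible controls if and only if there are finite nonnegative measures $\eta^+,\eta^-$ on $[0,T]$, supported on $\{v=v_{\max}\}$ and $\{v=v_{\min}\}$ respectively, such that

$$u=\operatorname{sat}(p/w)\ \text{ a.e.},\qquad p(t)=f(t)-\eta((t,T]),\qquad \eta=\eta^+-\eta^-. \tag{5}$$

*Proof.* Under (5), $u$ minimizes $wu^2/2-pu$ pointwise. For any admissible $\hat u$ with speed $\hat v$, Fubini's theorem then gives
$$F(u)\le F(\hat u)+\int(\hat v-v)\,d\eta\le F(\hat u).$$

Conversely, let $u$ be the minimizer, which is unique. Let $u_n$ minimize $F+\frac n2\int_0^T\operatorname{dist}(v,[v_{\min},v_{\max}])^2dt$ under the acceleration limits alone. Its first-order condition is $u_n=\operatorname{sat}(p_n/w)$, where
$$p_n(t)=f(t)-\int_t^T\pi_n\,ds,\qquad \pi_n=n(v_n-v_{\max})_+-n(v_{\min}-v_n)_+.$$
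The penalized minimum is at most $F(u)$, so every weak limit point of $(u_n)$ is admissible and minimizes $F$. Hence $u_n\rightharpoonup u$ and $F(u_n)\to F(u)$. It follows that $u_n\to u$ in $L^2$ and $v_n\to v$ uniformly.

Let $(s,s')$ be a component of $\{t\in(0,T):v_n(t)>v_{\max}\}$. Since $v_n(s)=v_{\max}$, we have $p_n(s+)\ge0$. If $s'<T$, then likewise $p_n(s'-)\le0$. If $s'=T$, then $p_n(s'-)=f(T-)$. Therefore
$$\int_s^{s'}\pi_n\,dt=\big[p_n-f\big]_{s+}^{s'-}\le\operatorname{Var}_{(s,s')}f+|f(T-)|\,\mathbf 1_{\{s'=T\}}.$$
The lower speed limit is symmetric. Summing over all components gives $\int|\pi_n|\,dt\le\operatorname{Var}f+|f(T-)|$.

Along a subsequence, the positive and negative parts of $\pi_n\,dt$ thus converge weak-* to measures $\eta^+$ and $\eta^-$. Uniform convergence of $v_n$ gives the stated supports. Finally, $p_n\to p$ outside a countable set, which proves (5). ∎

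*Multipliers* for a safe maneuver are numbers $a,b\ge0$ and finite nonnegative measures $\mu_2,\mu_C$ on $[0,T]$ such that $ag_1=bg_2=0$ and $\mu_i$ is supported on $\{z_i=0\}$. They define

$$\begin{aligned}
f_1(t)&=a(T-t)+\int_{(t,T]}(s-t)\,d\mu_2(s),\\
f_2(t)&=-b(T-t+\phi_2)-\int_{(t,T]}(s-t+\phi_2)\,d\mu_2(s),\\
f_C(t)&=b(T-t)-a(T-t+\phi_C)-\int_{(t,T]}(s-t+\phi_C)\,d\mu_C(s).
\end{aligned} \tag{6}$$

**Lemma 3.** A safe maneuver solves $P(T)$ if it has multipliers for which each $u_i$ satisfies (5) with $f=f_i$. If $T$ is strictly feasible, the solution has such multipliers.

*Proof.* Up to a term independent of the control, $x_i(s)+\phi v_i(s)$ equals $\int_0^s(s-t+\phi)u_i(t)\,dt$. Hence
$$J-ag_1-bg_2-\int z_2\,d\mu_2-\int z_C\,d\mu_C=\text{const}+\sum_i\int_0^T\Big(\frac{w_i}2u_i^2-f_iu_i\Big)dt.$$
By Lemma 2, the stated condition says that the maneuver minimizes this Lagrangian over admissible controls. The Lagrangian equals $J$ at the given maneuver and is at most $J$ at every safe one. This proves sufficiency.

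For necessity we use the Lagrange multiplier theorem [10, Sec. 8.3]. It applies to a convex functional minimized over a convex set, subject to an affine map taking values in a convex cone of a normed space. If some point of the set is mapped into the interior of the cone, there is a positive continuous multiplier that satisfies complementary slackness and for which the solution minimizes the Lagrangian over the set. Apply this to the admissible controls and $(g_1,g_2,z_2,z_C)\in\mathbb R^2\times C[0,T]^2$. The Riesz representation theorem gives the measures. ∎

From here to the end of Section III-B, $T$ is strictly feasible and $(u_1,u_2,u_C)$ solves $P(T)$. We fix multipliers and the corresponding $p_i,\eta_i^\pm$, and take the representatives $u_i=\operatorname{sat}(p_i/w_i)$. The *contact sets* are
$$Z_i=\{t\in(0,T):z_i(t)=0\},\qquad i=2,C.$$

**Lemma 4.** Each $u_i$ extends to a continuous function on $[0,T]$. Consequently $z_2,z_C$ are $C^1$, and $\dot z_i=0$ on $Z_i$.

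*Proof.* The function $p_i$ has bounded variation, so $u_i$ has one-sided limits. At $t\in(0,T)$, the jump of $p_i$ is
$$\phi_i\mu_i(\{t\})+\eta_i^+(\{t\})-\eta_i^-(\{t\}),$$
where the first term is absent for $i=1$.

A downward jump of $u_i$ therefore requires $v_i(t)=v_{i\min}$. But then $u_i(t-)\le0\le u_i(t+)$, a contradiction.

An upward jump requires either $v_i(t)=v_{i\max}$, which is excluded in the same way, or $\phi_i>0$ and $z_i(t)=0$. In the latter case $\dot z_i$ jumps downward at a minimum of $z_i$, which is impossible. ∎

The following observation will rule out repeated contacts.

**Lemma 5.** Suppose that $z>0$ on $(s,s')$, that $\dot z$ is Lipschitz on $[s,s']$, and that $z=\dot z=0$ at both ends. Then $\ddot z$ takes the signs $+,-,+$, in this order, on sets of positive measure.

*Proof.* There are $s<t_1<t_2<s'$ with $\dot z(t_1)>0>\dot z(t_2)$. Integrate $\ddot z$ over the three resulting subintervals. ∎

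### A. Optimal Control of Vehicles 1 and 2

**Theorem 1.** Let $T$ be strictly feasible. There are $\theta_1,\theta_2\ge0$ such that, on $[0,T)$,

$$u_1=\min\Big\{u_{1\max},\frac{(f_1-\theta_1)_+}{w_1}\Big\},\qquad
u_2=-\min\Big\{|u_{2\min}|,\frac{(-f_2-\theta_2)_+}{w_2}\Big\}. \tag{7}$$

If $\theta_1>0$ then $v_1(T)=v_{1\max}$, and if $\theta_2>0$ then $v_2(T)=v_{2\min}$. In particular, $u_1$ is nonnegative and nonincreasing, and $u_2$ is nonpositive and nondecreasing.

*Proof.* By (6), $f_1$ and $-f_2$ are nonnegative, nonincreasing and right-continuous. The integral of the first expression in (7) is continuous in $\theta_1$ and vanishes for large $\theta_1$. Choose the least $\theta_1\ge0$ for which it is at most $v_{1\max}-v_1(0)$. The resulting control is admissible, and its terminal speed is $v_{1\max}$ if $\theta_1>0$.

Define a measure on $(0,T]$ by $\eta^+((t,T])=\min\{f_1(t),\theta_1\}$ for $t<T$. If $\theta_1=0$, it vanishes. Otherwise it is supported on the closure of $\{f_1\le\theta_1\}\cup\{T\}$, where the speed is $v_{1\max}$. Thus (5) holds with $p=(f_1-\theta_1)_+$. By Lemma 2 and uniqueness, this control is $u_1$. The argument for $u_2$ is the same with signs reversed. ∎

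These signs do not make the constraint $z_2\ge0$ redundant (Example 3). We now determine where it is active. For $\phi_2>0$, put
$$\kappa=\frac{\sqrt{1+w_2/w_1}}{\phi_2}.$$
Below, an interval may be empty or a single point.

**Theorem 2.** Let $T$ be strictly feasible.

**(a)** $Z_2$ consists of a compact interval $I$ and at most one further point. If $v_1(0)\ge v_{2\min}$, then $Z_2$ is an interval.

**(b)** $[0,T]$ splits into at most eight arcs with the following properties. On arcs outside $I$, both controls are affine. Arcs inside $I$ occur only if $\phi_2>0$. On each of them $u_1=u_2+\phi_2\dot u_2$, and either

$$u_1\equiv c_0\in\{0,u_{1\max}\},\qquad u_2=c_0+c\,e^{-t/\phi_2}, \tag{8}$$

or

$$u_2=\frac{(a-b)(T-t+\phi_2)+\theta_2-\theta_1}{w_1+w_2}+c_+e^{\kappa t}+c_-e^{-\kappa t}. \tag{9}$$

*Proof.* **(a)** Strict feasibility gives $z_2(0)>0$. Also

$$z_2(T)=g_1+g_2+d_C(v_C(T))>0. \tag{10}$$

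Let $\tau$ be the first zero of $u_2$, or $T$ if there is none. Then $u_2<0$ on $[0,\tau)$ and $u_2=0$ on $(\tau,T]$. The set $I=Z_2\cap(0,\tau]$ is compact.

If $I$ is not an interval, there are $s<s'$ in $I$ with $z_2>0$ between them. On $(s,s')$ the measure $\mu_2$ vanishes, so $f_1,f_2$ are affine. There $u_2=\max\{u_{2\min},(f_2+\theta_2)/w_2\}$ is convex and nondecreasing. Consequently
$$\ddot z_2=u_1-u_2-\phi_2\dot u_2$$
is nonincreasing on $(s,s')$. This contradicts Lemma 5.

On $[\tau,T]$ we have $\ddot z_2=u_1\ge0$. If $z_2$ had two zeros there, convexity would give $z_2=0$ and $u_1=0$ between them. By Theorem 1, $u_1$ would then remain zero, and so would $z_2$, contrary to (10). Thus $z_2$ has at most one zero in $[\tau,T]$, which proves the first assertion.

Now let $v_1(0)\ge v_{2\min}$. If $\tau=0$, then $Z_2$ has at most one point. Suppose that $\tau>0$ and that $z_2$ vanishes at some $t^*>\tau$.

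- If $\theta_2>0$, then $\dot z_2=v_1-v_{2\min}\ge0$ on $[\tau,T]$, so $z_2(\tau)=0$.
- If $\theta_2=0$, then $f_2<0$ before $\tau$ and $f_2=0$ after it. By (6), $b=0$ and $\tau\in\operatorname{supp}\mu_2$, so again $z_2(\tau)=0$.

Both cases give two zeros in $[\tau,T]$. Hence no such $t^*$ exists and $Z_2=I$.

**(b)** Cut $[0,T]$ at the ends of $I$ and at the possible further contact. For each of the two controls, also cut where it leaves its acceleration limit and where it reaches zero. This makes at most seven cuts. Outside $I$, the claim follows from (6) and (7).

In the interior of $I$ we have $v_1-v_2-\phi_2u_2=0$ and $u_2<0\le u_1$. If $\phi_2=0$, differentiation gives $u_1=u_2$, a contradiction. Hence $\phi_2>0$ and $\phi_2\dot u_2=u_1-u_2>0$. In particular $u_2$ is not saturated there, so $w_2u_2=f_2+\theta_2$.

On an arc where $u_1$ equals $0$ or $u_{1\max}$, this differential equation gives (8). On any other arc, $w_1u_1=f_1-\theta_1$. By (6),
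$$f_1-\phi_2\dot f_1+f_2=(a-b)(T-t+\phi_2)\quad\text{a.e.}$$
Substituting $u_1=u_2+\phi_2\dot u_2$ yields, in the sense of distributions,
$$(w_1+w_2)u_2-w_1\phi_2^2\ddot u_2=(a-b)(T-t+\phi_2)+\theta_2-\theta_1.$$
The solutions of this equation are given by (9). ∎

Arc (8) is the known response to a prescribed leader [7], [8]. On arc (9) the two vehicles share the effort of keeping the safe distance, and the rate $\kappa$ depends on their weights.

### B. Optimal Control of Vehicle C

Within the proofs of this subsection we omit the index $C$. By (5) and (6),

$$dp_C=m(t)\,dt+\phi_C\,d\mu_C+d\eta_C\ \text{ on }(0,T),\qquad m(t)=a-b+\mu_C((t,T]), \tag{11}$$

$$p_C(T-)=-\phi_C\big(a+\mu_C(\{T\})\big)-\eta_C(\{T\}). \tag{12}$$

The function $m$ is nonincreasing. By Lemma 4, $u_C=0$ at every interior time at which a speed limit is attained. Thus $\eta_C$ vanishes on $\{t\in(0,T):u_C(t)\ne0\}$.

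**Lemma 6.** On an open subinterval of $(0,T)\setminus Z_C$, $m$ is constant. If $m\le0$, then $u_C$ is nonincreasing there and consists of the following affine pieces, in order, any of which may be absent:

1. the constant $u_{C\max}$;
2. a positive piece of slope $m/w_C$;
3. the constant $0$;
4. a negative piece of slope $m/w_C$;
5. the constant $u_{C\min}$.

If $m\ge0$, then $u_C$ is nondecreasing and the order is reversed.

*Proof.* The measure $\mu$ vanishes on the subinterval, so $m$ is constant. By (11), $p$ is affine with slope $m$ on each component of $\{u\ne0\}$. At an endpoint of such a component lying inside the subinterval, $u$ and $p$ tend to zero. No component has two such endpoints, since $p$ would then vanish on it.

The zeros of $u$ therefore form an interval. If it is empty, $p$ is affine throughout. Otherwise, let $s_1\le s_2$ be its ends. Then $p=m(t-s_1)$ to its left and $p=m(t-s_2)$ to its right. Applying $\operatorname{sat}$ to $p/w$ gives the result. ∎

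We call such a function a *ramp*. A ramp has at most five pieces. It has at most three if it does not take both signs, and at most two if it has no zero.

**Theorem 3.** Let $T$ be strictly feasible. There is $t_C\in[0,T]$ such that $u_C>0$ on $[0,t_C)$ and $u_C\le0$ on $[t_C,T]$.

*Proof.* If $u(T)>0$, then $v(T)>v_{\min}$ and so $\eta^-(\{T\})=0$. Equation (12) gives $p(T-)\le0$, a contradiction. Hence $u(T)\le0$.

If the theorem fails, there are therefore $t_1<t_2$ with $u(t_1)=u(t_2)=0$ and $u>0$ between them. Since ramps are monotone, $(t_1,t_2)$ contains a contact. Let $s$ be the infimum of these contacts. Then $z(s)=\dot z(s)=0$, where
$$\dot z=v_U-v-\phi u.$$

If $s=t_1$, then $v(t_1)=v_U$. Thus $\dot z<0$ on $(t_1,t_2)$, and $z$ becomes negative.

If $s>t_1$, then $u$ is a ramp on $(t_1,s)$ with $u(t_1)=0<u(s)$, so it is nondecreasing. Since $v$ is strictly increasing, $\dot z$ decreases strictly to $\dot z(s)=0$. Hence $z(t_1)<z(s)=0$.

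Both cases violate safety. ∎

**Theorem 4.** Let $T$ be strictly feasible.

**(a)** $Z_C$ is an interval, and $u_C$ is a ramp before it and a ramp after it. In its interior, $u_C=c\,e^{-t/\phi_C}$ if $\phi_C>0$, and $u_C=0$ if $\phi_C=0$.

**(b)** $u_C$ has at most eight arcs, of which at most one is not affine.

**(c)** If $u_C$ takes both signs, then $\phi_C>0$, $g_2=0$, and $\min\{g_1,z_C(T)\}=0$.

*Proof.* **(a)** Suppose that $z>0$ between two contacts. There $u$ is a ramp, and Lemma 5 shows that $\psi=u+\phi\dot u=-\ddot z$ takes the signs $-,+,-$ in this order.

Let $m\le0$. Then $\psi$ is positive on the first piece of Lemma 6, nonincreasing on the second, and nonpositive on the last three. So it cannot pass from negative to positive. If $m\ge0$, the symmetric argument shows that it cannot pass from positive to negative. Either way we have a contradiction, so $Z_C$ is an interval.

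On $Z_C$ we have $v+\phi u=v_U$, which gives the stated form.

**(b)** If $Z_C$ is empty, there are at most five arcs. Otherwise, let $[\alpha,\beta]$ be its closure. By (a), $u$ is positive, zero or negative throughout $[\alpha,\beta]$.

- If it is positive, the first ramp is positive by Theorem 3. There are at most $2+1+5$ arcs.
- If it is zero, neither ramp takes both signs. There are at most $3+1+3$ arcs.
- If it is negative and $m\ge0$ on $(0,\alpha)$, the first ramp is nondecreasing and hence negative. There are at most $2+1+5$ arcs.
- If it is negative and $m<0$ on $(0,\alpha)$, then $m<0$ throughout. The last ramp is nonincreasing and hence negative. There are at most $5+1+2$ arcs.

**(c)** Here $0<t_C<T$. On $(0,t_C)$, (11) gives $dp\ge m\,dt$, while $p$ falls from a positive value to zero. Thus $m<0$ at some time before $t_C$, and at all later times. Since $m\ge a-b$, we get $b>0$ and so $g_2=0$.

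Suppose that $u(T)=0$. Then $u$ tends to zero through negative values as $t$ increases to some $s\in(t_C,T]$. Just before $s$, however, $u$ is either a nonincreasing ramp or a nonzero multiple of an exponential. Neither can tend to zero from below.

Hence $u(T)<0$, so $v(T)<v_{\max}$ and $\eta^+(\{T\})=0$. Equation (12) now gives $\phi\,(a+\mu(\{T\}))>0$. Thus $\phi>0$, and either $g_1=0$ or $z(T)=0$. ∎

For a constant safe distance, part (c) gives the joint counterpart of [1, Theorems 4–6]. For a speed-dependent distance, $C$ may accelerate to get ahead of vehicle $2$ and then brake to shorten the distance it needs in front.

### C. The Joint Maneuver and Its Terminal Time

Let $\Lambda$ contain $1/\phi_2$ and $\kappa$ if $\phi_2>0$, and $1/\phi_C$ if $\phi_C>0$. An *elementary arc* on $[s,s']$ is a control of the form

$$c_0+c_1(t-s)+c_2e^{-\lambda(t-s)}+c_3e^{-\lambda(s'-t)},\qquad\lambda\in\Lambda. \tag{13}$$

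If $\Lambda$ is empty, the exponential terms are omitted. An optimal terminal time need not be strictly feasible, so we now remove that assumption.

**Theorem 5.** For every feasible $T>0$, the solution of $P(T)$ has the following properties, up to changes on a null set.

**(a)** $u_1$ is nonnegative and nonincreasing, and $u_2$ is nonpositive and nondecreasing.

**(b)** For some $t_C\in[0,T]$, $u_C\ge0$ before $t_C$ and $u_C\le0$ after $t_C$.

**(c)** Each control consists of at most eight elementary arcs.

In particular, these properties hold for every globally optimal maneuver.

*Proof.* Replace each $\delta_i$ by $\delta_i-1/n$, with $n$ large. Then $T$ is strictly feasible, and Theorems 1–4 give (a)–(c) for the solution $u^n$.

The cost of $u^n$ is at most that of the solution $u$ of the original $P(T)$. Every weak limit point of $(u^n)$ is safe for the original problem, so it equals $u$ by Lemma 1. The costs converge as well, and hence $u^n\to u$ in $L^2$.

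Pass to a subsequence along which the controls converge almost everywhere, the times $t_C^n$ and all arc endpoints converge, and each arc has a fixed $\lambda$. Properties (a) and (b) pass to the limit. On a compact subinterval of the interior of a limiting arc, the controls eventually lie in $\operatorname{span}\{1,t,e^{\lambda t},e^{-\lambda t}\}$, or in $\operatorname{span}\{1,t\}$ if $\Lambda$ is empty. This space is finite-dimensional and hence closed in $L^2$. The representations of the limit on overlapping subintervals agree by analyticity, which proves (c).

Finally, a globally optimal maneuver solves $P(T)$ for its own duration. ∎

The feasible terminal times can form a disconnected set (Example 4), so a local search in $T$ is not sufficient. Theorem 5 permits a global search because it bounds the number of unknowns independently of the accuracy.

We use the following consequence of cylindrical algebraic decomposition [12, Ch. 11]. Consider a first-order formula over the reals with a fixed total number of variables and polynomials with rational coefficients. One can decide whether it is satisfiable, and if so find a real algebraic solution, in time polynomial in the size of the formula, the degrees and the coefficient bit lengths.

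**Theorem 6.** Let the data be rational with total bit length $L$, and let $\varepsilon=2^{-k}$ with $k\in\mathbb N$. There is an algorithm with running time polynomial in $L+k$ that does one of the following:

- it correctly reports that no maneuver has margin at least $\varepsilon$;
- it returns a maneuver with margin at least $\varepsilon/2$ and cost at most $J^*(\varepsilon)+\varepsilon$.

The returned controls satisfy (2) exactly. They are piecewise polynomial and are described by real algebraic numbers.

*Proof.* Let $\bar u$ be the largest absolute value of an acceleration limit. Put $\bar\phi=\max\{\phi_2,\phi_C\}$, $W=w_1+w_2+w_C$ and
$$K=2T_{\max}+\bar\phi+\bar uW,\qquad J_{\max}=T_{\max}(w_t+\bar u^2W/2).$$
Every maneuver costs at most $J_{\max}$. If two maneuvers have the same duration and each pair of controls differs by at most $\Delta$ in $L^1$, then their margins and costs differ by at most $K\Delta$. Define
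$$h=\frac{\varepsilon}{64K\bar u},\qquad \omega=\min\Big\{1,\frac{\varepsilon}{8K\bar uT_{\max}}\Big\},\qquad B=4\bar u\Big(1+\frac{3\bar\phi}{h}\Big)^3,$$
$$r=\frac12\min_i\min\Big\{u_{i\max},\,|u_{i\min}|,\,\frac{v_{i\max}-v_{i\min}}{2T_{\max}}\Big\}.$$
Let $N$ be the least positive integer with $2^N\ge4B/(\omega r)$. Then $N=O(L+k)$.

*Step 1: a family of piecewise polynomial controls.* For $\lambda\in\Lambda$, compute a rational $\tilde\lambda>0$ of polynomial bit length with $|\tilde\lambda-\lambda|T_{\max}\le2^{-N}$. For $0\le\tilde\lambda x\le N$, let $Q_\lambda(x)$ be the Taylor polynomial of $e^{-\tilde\lambda x}$ of degree $8N$. For $\tilde\lambda x>N$, let $Q_\lambda(x)=0$. Both $N^{8N+1}/(8N+1)!$ and $e^{-N}$ are at most $2^{-N}$. Hence

$$|Q_\lambda(x)-e^{-\lambda x}|\le2^{1-N},\qquad 0\le x\le T_{\max}. \tag{14}$$

Let $\mathcal F$ consist of all durations $T\in[0,T_{\max}]$ together with three controls, each made of eight possibly degenerate arcs
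$$c_0+c_1(t-s)+c_2Q_\lambda(t-s)+c_3Q_\lambda(s'-t).$$
Apart from boundedly many choices of the rates $\lambda$, this family has $1+3(7+32)=118$ real parameters.

Steps 2–4 show that if $J^*(\varepsilon)<\infty$, then $\mathcal F$ contains a maneuver with margin at least $\varepsilon/2$ and cost at most $J^*(\varepsilon)+\varepsilon/2$.

*Step 2: short arcs.* Take a maneuver $(T,u)$ attaining $J^*(\varepsilon)$. If $T=0$, it already belongs to $\mathcal F$. Otherwise Theorem 5, applied with $\delta_i+\varepsilon$, shows that each $u_i$ has at most eight elementary arcs.

On each arc shorter than $h$, replace the control by its mean. The speed is unchanged at the ends of that arc and is affine between them. The resulting control $\hat u_i$ is therefore admissible, and
$$\|\hat u_i-u_i\|_1\le16\bar uh=\frac{\varepsilon}{4K}.$$

*Step 3: long arcs.* Consider an arc (13) of length at least $h$, and put $q=e^{-\lambda(s'-s)/3}$. Evaluate the control at four equally spaced points from $s$ to $s'$. The two second differences are
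$$(1-q)^2(c_2+qc_3)\quad\text{and}\quad(1-q)^2(qc_2+c_3).$$
Each is at most $4\bar u$ in absolute value. Consequently
$$\max\{|c_2|,|c_3|\}\le\frac{4\bar u}{(1-q)^3}\le B,$$
where we used $1-e^{-x}\ge x/(1+x)$ and $\lambda\ge1/\bar\phi$.

Replace the exponentials by $Q_\lambda$. By (14), this gives controls $\tilde u_i$ with
$$\|\tilde u_i-\hat u_i\|_\infty\le4B\,2^{-N}\le\omega r.$$

*Step 4: restoring admissibility.* Let $r_i=r$ if $v_i(0)$ lies in the lower half of its speed range, and $r_i=-r$ otherwise. By the choice of $r$, every control within uniform distance $r$ of the constant $r_i$ is admissible. Set
$$u_i^\circ=(1-\omega)\tilde u_i+\omega r_i=(1-\omega)\hat u_i+\omega\Big[r_i+\frac{1-\omega}{\omega}(\tilde u_i-\hat u_i)\Big].$$
The first expression shows that $(T,u^\circ)\in\mathcal F$. The second is a convex combination of admissible controls. Thus $u_i^\circ$ is admissible, and
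$$\|u_i^\circ-\hat u_i\|_1\le2\bar u\omega T_{\max}\le\frac{\varepsilon}{4K}.$$
Altogether $\|u_i^\circ-u_i\|_1\le\varepsilon/(2K)$, which gives the claimed margin and cost.

*Step 5: searching the family.* Each control in $\mathcal F$ has at most 24 polynomial pieces, whose endpoints are affine in the parameters. Fix the rates and the order of all these endpoints; there are boundedly many choices. On each piece, the controls and states are then polynomials in $t$ and the parameters, and $J$ is a polynomial in the parameters. The degrees are $O(N)$. Since the number of variables is fixed, all coefficients can be computed in polynomial time.

For rational $Y$, consider the condition that (2) holds, the margin is at least $\varepsilon/2$, and $J\le Y$. The acceleration limits are imposed in the interiors of the pieces. This condition is a formula in the 118 parameters and one universally quantified variable $t$, so it can be decided in polynomial time.

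If it is unsatisfiable for $Y=J_{\max}$, then $J^*(\varepsilon)=\infty$ by Steps 2–4, and we report this. Otherwise, bisect on $Y\in[0,J_{\max}]$ to accuracy $\varepsilon/2$ and return a solution for the last satisfiable value. This takes $O(L+k)$ tests, and the returned cost is at most $J^*(\varepsilon)+\varepsilon$. ∎

**Comparison with $J^*$.** Suppose that an optimal terminal time admits a maneuver of margin $\sigma>0$. For fixed $T$, the margin is concave and the cost is convex in the controls. Mixing that maneuver with the optimal one gives
$$J^*(\varepsilon)\le J^*+\varepsilon J_{\max}/\sigma\qquad\text{for }\varepsilon\le\sigma.$$
Given such a $\sigma\le1$, Theorem 6 therefore yields a strictly safe maneuver of cost at most $J^*+\varepsilon$ in time polynomial in $L$, $\log(1/\varepsilon)$ and $\log(1/\sigma)$.

If we know only that $J^*<\infty$, we can run the algorithm with $\delta_i-\varepsilon>0$ in place of $\delta_i$. It then returns a maneuver of cost at most $J^*+\varepsilon$ that violates no safe distance by more than $\varepsilon/2$.

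## IV. Analytical Examples

In all examples $\phi_i=1$, $\delta_i=5$, the speed range is $[10,30]$ and the acceleration range is $[-1,1]$, in SI units. Weights equal $1$ unless stated otherwise, and $T_{\max}$ is at least as large as the durations used.

**Example 1: eight arcs can be necessary in $P(T)$.** Let $\beta=5+\ln2$, $T=\beta+1$, $v_C(0)=28.5$ and $v_U=27.5$. Define $u_C$ as follows.

| Interval | $u_C(t)$ |
|---|---|
| $[0,1]$ | $1$ |
| $[1,2]$ | $2-t$ |
| $[2,3]$ | $0$ |
| $[3,4]$ | $3-t$ |
| $[4,5]$ | $-1$ |
| $[5,\beta]$ | $-e^{5-t}$ |
| $[\beta,\beta+\frac2{19}]$ | $-\frac12-\frac{19}4(t-\beta)$ |
| $[\beta+\frac2{19},T]$ | $-1$ |

This control is admissible, with $v_C=30$ on $[2,3]$. The derivative $\dot z_C=27.5-v_C-u_C$ is nonpositive before $5$, zero on $[5,\beta]$ and nonnegative afterwards. Choose $x_U(0)$ so that $z_C(5)=0$. Then $z_C\ge0$.

Take $a=21/4$, $b=10$, $\mu_2=0$ and $\eta_C^-=0$. Let $\eta_C^+$ be Lebesgue measure on $[2,3]$. Let $\mu_C$ have a unit atom at $5$ and density $\frac12e^{5-t}+\frac52e^{t-5}$ on $(5,\beta)$. By (11) and (12), $p_C$ equals
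$$2-t,\quad 0,\quad 3-t,\quad -e^{5-t},\quad -\tfrac12-\tfrac{19}4(t-\beta)$$
on $[0,2)$, $[2,3)$, $[3,5)$, $[5,\beta)$ and $[\beta,T)$ respectively. Thus $u_C=\operatorname{sat}(p_C)$.

Finally, take $w_1=w_2=1000$, $v_1(0)=v_2(0)=20$ and $u_i=f_i/1000$ for $i=1,2$. Choose $x_1(0),x_2(0)$ so that $g_1=g_2=0$. Since $|u_1|,|u_2|<0.08$ and $T<7$, these controls are admissible and $|\dot z_2|<1.2$. By (10), $z_2(T)>30$, so $z_2>0$ throughout. Lemma 3 shows that this maneuver solves $P(T)$. The bound in Theorem 5(c) is therefore attained.

**Example 2: one-signed controls can cost an unbounded factor more.** Let $0<\gamma<1$. All four vehicles start at speed $10$, with
$$x_1(0)=100,\quad x_2(0)=-14-\gamma,\quad x_C(0)=0,\quad x_U(0)=16.$$
Put $\xi=x_C-10t$. Then $z_C=1-\xi-\dot\xi$ and $g_2\le\xi(T)-(1-\gamma)$, with equality when $u_2=0$.

Take $u_1=u_2=0$ and $u_C=(1-t)e^{-t}$. These controls are admissible and give $\xi=1-(1+t)e^{-t}$ and $z_C=e^{-t}$. For $T=2\ln(2/\gamma)$ we have $(1+T)e^{-T}<2e^{-T/2}=\gamma$, so $g_2>0$. The slacks $g_1$ and $z_2$ are also positive. Since $\int_0^\infty u_C^2\,dt=1/4$,
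$$J^*\le2\ln(2/\gamma)+\tfrac18.$$

Now consider any safe maneuver in which $u_C$ has one sign, as it does in the policies of [1]. If $u_C\le0$, the speed limit forces $\xi=0$, which is unsafe. If $u_C\ge0$, then $\dot\xi$ is nondecreasing, and safety gives $\dot\xi(T)\le1-\xi(T)\le\gamma$. Hence $1-\gamma\le\xi(T)\le\gamma T$, so
$$J\ge\frac{1-\gamma}{\gamma}.$$
As $\gamma\to0$, the cost of every such maneuver is exponentially large in $J^*$, however its terminal time and positions are chosen.

**Example 3: the constraint between vehicles 1 and 2 is needed.** In [1], and again in [3], this constraint is dropped on the basis of the signs of $u_1$ and $u_2$. That step is valid when $v_1(0)\ge v_2(0)$, since then $\dot z_2\ge0$. The signs do not suffice in general.

Let $T=60$, and let the initial position–speed pairs of $1,2,C,U$ be
$$(49.6,20),\quad(0,28),\quad(26.8,24),\quad(100,24).$$
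This $T$ is strictly feasible. Indeed, take $u_1=1$ and $u_2=-1$ on $[0,5]$, with all controls zero otherwise. Then $z_2=16.6-7t+t^2>0$ on $[0,5]$, $z_2$ increases afterwards, and the other slacks are positive.

Now omit the constraint $z_2\ge0$. The controls
$$u_1=\frac{60-t}{300},\qquad u_2=-\frac{61-t}{300},\qquad u_C=-\frac1{300}$$
are admissible and give $g_1=g_2=0$ and $z_C>0$. They solve the relaxed problem, by the sufficiency argument of Lemma 3 with $a=b=1/300$ and all measures zero. They have the expected signs, yet $x_1(24)-x_2(24)=-41.6$. The two vehicles collide.

**Example 4: the feasible terminal times can be disconnected.** Let the initial pairs of $1,2,C,U$ be
$$(70,20),\quad(0,20),\quad(15,30),\quad(100,30).$$
Zero controls are safe for $T=3/2$. The constant controls $(u_1,u_2,u_C)=(1,0,-1)$ are safe for $T=6$. For every maneuver, however, the acceleration limits give
$$g_1\le20-9T+T^2=(T-4)(T-5).$$
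Thus no $T\in(4,5)$ is feasible.

## V. Conclusion and Future Work

For three cooperating double-integrator vehicles and an uncontrolled vehicle of constant speed, we determined the structure of the jointly time and energy-optimal longitudinal maneuver under all constraints of [1]. Each control has at most eight elementary arcs, and only the lane-changing vehicle can reverse the sign of its control. This structure gives a polynomial-time global approximation in the sense of Theorem 6.

The algorithm relies on quantifier elimination, and its polynomial bound is far too large for on-board use. A practical method based on the same arcs remains to be developed; Lemma 3 can certify its output for a given terminal time. Our results do not cover the lateral phase, a varying speed of $U$, or longer cooperating platoons.
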